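# ON THE REMAINDER TERM OF INTERVAL-LIPSCHITZ MAPPINGS INTO BANACH LATTICES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask when every continuous interval-Lipschitz mapping from a nonzero Banach space $X$ into a Banach lattice $V$ is locally the sum of one with zero remainder and a strictly (Hadamard) differentiable mapping. The lattices with this property are characterized when $2\le\dim X<\infty$, and when $X$ is infinite-dimensional and $X$ or $V$ is separable. For $1\le p<\infty$, the property holds for $L^p[0,1]$ exactly when $\dim X=1$, and for $\ell^p$ exactly when $\dim X<\infty$. It holds for every $X$ if and only if $V$ is lattice isomorphic to $C_0(\Sigma)$ with $\Sigma$ locally compact and $\sigma$-compact.

**KEY WORDS AND PHRASES.** Interval-Lipschitz Mapping, Strict Differentiability, Banach Lattice, Compactly Lipschitzian Mapping.

**2020 AMS SUBJECT CLASSIFICATION CODE.** Primary: 49J52. Secondary: 46B42, 46G05.

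## 1. INTRODUCTION.

Our aim is to determine when the remainder in the definition of an interval-Lipschitz mapping can be removed by subtracting a strictly differentiable mapping.

Extensions of Clarke's calculus [1] to vector-valued mappings rest on two kinds of Lipschitz condition. Kusraev [2] and Papageorgiou [3] require difference quotients to be order bounded. Thibault [4] only requires them to approach a compact set or an order interval. Reiland [5] introduced interval-Lipschitz mappings, whose difference quotients lie in an order interval up to a remainder tending to zero, and illustrated the definition with a list of examples. Each mapping on that list either has zero remainder or is strictly differentiable. Sums of these two types are again interval-Lipschitz, and one may ask whether there are any other examples. When there are none, the local theory is that of order bounded difference quotients up to a smooth perturbation.

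We have not found this question in the literature. The comparisons in [5] concern inclusions between classes, and Thibault [6] gives equivalent descriptions of compactly Lipschitzian mappings. For $V=L^p$ the question resembles the truncation theorems of Zhang [7] and Müller [8], which replace gradients that are nearly bounded by gradients that are bounded. Their error is small in an integral norm. Here it must be small uniformly over the domain, and this turns out to be impossible already in the plane.

The paper is arranged as follows. Section 2 formulates the problem. Section 3 introduces three conditions on the range space and constructs the operators used in the decompositions. Section 4 treats finite-dimensional domains. In dimension one we obtain a decomposition for order continuous lattices and dual lattices. In every higher finite dimension we give a necessary and sufficient condition, which for an order continuous norm is compactness of the order intervals. When this condition fails, even a compactly Lipschitzian correction cannot always remove the remainder. Section 5 gives the characterization for infinite-dimensional $X$ when $X$ or $V$ is separable, and identifies the lattices for which the decomposition holds on every Banach space.

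## 2. EXACT MAPPINGS AND THE SPLITTING PROPERTY.

Throughout, $X$ is a nonzero real Banach space and $V$ is a nonzero real Banach lattice, not necessarily order complete. All notions are local at a point, which we take to be $0$. The open ball of radius $\rho$ about $0$ in $X$ is denoted $B_\rho$. Limits in $V$ are norm limits unless another topology is named.

**DEFINITION 1** (Reiland [5]). A mapping $f:X\to V$ is *interval-Lipschitz* if, for some neighborhoods $N,W$ of $0$ and some $t_0>0$,
$$t^{-1}[f(x+ty)-f(x)]\in[m(y),M(y)]+r(t,x;y)\qquad(x\in N,\ y\in W,\ 0<t\le t_0),$$
where $m(y)\le M(y)$ in $V$ and, for each $y\in W$, $r(t,x;y)\to0$ as $t\downarrow0$ and $x\to0$. We call $f$ *exact* if one can take $r\equiv0$.

For $y\in X$, $A\subseteq V$ and $u\in V_+$, put
$$D_\rho f(y)=\{t^{-1}[f(x+ty)-f(x)]: t>0,\ x\in B_\rho,\ x+ty\in B_\rho\},$$
$$\operatorname{ex}(A,u)=\sup_{a\in A}\|(|a|-u)^+\|.$$
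The number $\|(|a|-u)^+\|$ is the distance from $a$ to $[-u,u]$, attained at the truncation $\tau_ua=(a\wedge u)\vee(-u)$. Thus $\operatorname{ex}(A,u)$ does not change when $A$ is replaced by its closed convex hull, and
$$\operatorname{ex}(A+A',u+u')\le\operatorname{ex}(A,u)+\operatorname{ex}(A',u').$$
We also have
$$D_\rho f(\lambda y)=\lambda D_\rho f(y)\quad(\lambda\in\mathbb R),\qquad D_\rho f(y+z)\subseteq\operatorname{co}D_\rho f(y)+\operatorname{co}D_\rho f(z).\tag{2.1}$$
For the inclusion, replace a segment in the direction $y+z$ by a staircase fine enough to stay in $B_\rho$. Consequently, if $f$ is $L$-Lipschitz on $B_\rho$, then
$$\operatorname{ex}(D_\rho f(y),u)\le\operatorname{ex}(D_\rho f(z),u)+L\|y-z\|.\tag{2.2}$$

**PROPOSITION 1.** A mapping $f$ is interval-Lipschitz if and only if for each $y\in X$ there is $u_y\in V_+$ with
$$\lim_{\rho\downarrow0}\operatorname{ex}(D_\rho f(y),u_y)=0.\tag{2.3}$$
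It is exact if and only if there is $\rho>0$ such that $D_\rho f(y)$ is order bounded for every $y$.

**PROOF.** For necessity we may assume $0\ne y\in W$, by (2.1). Take $u_y=|m(y)|\vee|M(y)|$, and note that the quotients in $D_\rho f(y)$ have $t<2\rho/\|y\|$. In the exact case take $B_\rho\subseteq N$; a quotient with $t>t_0$ is an average of quotients with $t\le t_0$.

Conversely, take $M(y)=-m(y)=u_y$ and let $r$ be the difference between the quotient and its truncation. In the exact case let $u_y$ be an order bound and take $N=W=B_{\rho/2}$, $t_0=1$. ∎

**PROPOSITION 2.** Let $f$ be interval-Lipschitz.

(i) If $\dim X<\infty$, there are $u\in V_+$ and a function $\gamma$ with $\gamma(\rho)\to0$ as $\rho\downarrow0$ such that $\operatorname{ex}(D_\rho f(y),u)\le\gamma(\rho)$ for $\|y\|\le1$ and small $\rho$. In particular, $f$ is Lipschitz near $0$.

(ii) If $f$ is continuous near $0$, it is Lipschitz near $0$, and (2.3) holds with $\|u_y\|\le C\|y\|$ for some constant $C$.

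(iii) If $f$ is continuous near $0$ and exact, there are $\rho,C>0$ and vectors $b_y\in V_+$ with $D_\rho f(y)\subseteq[-b_y,b_y]$ and $\|b_y\|\le C\|y\|$ for all $y$.

**PROOF.** (i) Choose a basis $(e_i)$ in which all unit vectors have coordinates in $[-1,1]$. Put $u=\sum u_{e_i}$ and apply (2.1).

(ii) For large $n$, the sets $\{y:\|a\|\le n\text{ for all }a\in D_{1/n}f(y)\}$ are closed, convex and symmetric, and they cover $X$. By Baire's theorem one of them is a neighborhood of $0$. Hence $f$ is Lipschitz near $0$.

Let $G$ be the set of $y$ for which (2.3) holds with $\|u_y\|\le1$. It is convex, symmetric and absorbing, so its closure contains a ball $B_\sigma$. As in the proof of the open mapping theorem, each $y\in B_\sigma$ can be written $\sum_{i\ge0}2^{-i}y_i$ with $y_i\in G$. By (2.1) and (2.2), the vector $u_y=\sum2^{-i}u_{y_i}$ satisfies (2.3), and its norm is at most $2$. Homogeneity finishes the proof.

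(iii) Fix $\rho$ as in Proposition 1, small enough that $f$ is Lipschitz on $B_\rho$. Repeat the last argument with $G$ the set of $y$ such that $\operatorname{ex}(D_\rho f(y),b)=0$ for some $b\in V_+$ of norm at most $1$. ∎

**REMARK.** By (ii), a mapping continuous near $0$ is interval-Lipschitz if and only if it is order-Lipschitz in Thibault's sense, as stated in [5, Section 2]. Our results therefore apply to both notions. If $V$ is order complete and $f$ is as in (iii), then $P(y)=\sup\{|a|:a\in D_\rho f(y)\}$ is continuous and sublinear. It satisfies Kusraev's inequality $|f(x)-f(x')|\le P(x-x')$ on $B_\rho$.

A mapping $h$ is *compactly Lipschitzian* [4] if for each $y$ there is a compact set $K(y)\subseteq V$ such that
$$\lim_{\rho\downarrow0}\ \sup\{\operatorname{dist}(a,K(y)):a\in D_\rho h(y)\}=0.$$
It is *strictly differentiable* if it is Lipschitz near $0$ and one can take $K(y)=\{Ty\}$ for a continuous linear $T$. This is the Hadamard notion used by Clarke [1, Prop. 2.2.1]. In finite dimensions it agrees with the Fréchet notion used in [5, Example 2]. The Fréchet notion in infinite dimensions is treated after Theorem 3.

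**DEFINITION 2.** A mapping $f$ *splits* if $f=g+h$ near $0$, where $g$ is exact and $h$ is strictly differentiable. The pair $(X,V)$ has the *splitting property* if every interval-Lipschitz mapping $f:X\to V$ that is continuous near $0$ splits.

Affine mappings are exact. We shall therefore always assume that $f(0)=0$ and that the derivative of $h$ in a splitting is zero.

## 3. CONDITIONS ON THE RANGE SPACE.

Let $U=\{v\in V_+:\|v\|\le1\}$. For $u\in V_+$ and $\delta>0$, define
$$\kappa_u(\delta)=\sup\{\|v_1\vee\dots\vee v_n\|:n\ge1,\ 0\le v_j\le u,\ \|v_j\|\le\delta\}.$$

**DEFINITION 3.** We consider the following conditions on $V$.

(P1) $\kappa_u(\delta)\to0$ as $\delta\downarrow0$, for every $u\in V_+$.

(P2) There is $C\ge1$ such that every countable order bounded subset of $U$ has an upper bound of norm at most $C$.

(P3) There is $C\ge1$ such that every order bounded subset of $U$ has an upper bound of norm at most $C$.

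Clearly (P3) implies (P2). Condition (P2) gives $\kappa_u(\delta)\le C\delta$, and hence (P1).

We use Kakutani's representation repeatedly: the ideal generated by $u>0$ in a Banach lattice is lattice isomorphic to a space $C(\Omega)$, with $\Omega$ compact Hausdorff and $u$ corresponding to $1$. For this and other standard facts see Meyer-Nieberg [9]. If the ideal is dense, $u$ is a *quasi-interior point*.

**EXAMPLE 1.** Suppose the norm of $V$ is order continuous. Then (P1) holds if and only if $V$ is atomic, which in turn is equivalent to norm compactness of its order intervals (Wnuk [10, Section 6]).

Indeed, if $V$ is atomic, each $u>0$ is a norm convergent sum of disjoint atoms $u_i$. Any $v\in[0,u]$ with $\|v\|\le\delta$ satisfies
$$v\le\delta\sum_{i\le n}u_i/\|u_i\|+\sum_{i>n}u_i,$$
which gives (P1). If $V$ is not atomic, take $u>0$ dominating no atom. Its space $\Omega$ has no isolated points. The functions in $[0,u]$ that equal $1$ near a given point therefore decrease to $0$, and one of them has norm at most $\delta$. By compactness $u$ is a finite supremum of such functions, so $\kappa_u(\delta)=\|u\|$ for every $\delta$.

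**EXAMPLE 2.** Every space $C_0(\Sigma)$ satisfies (P3), since an upper bound $w$ can be replaced by $w\wedge1$. The spaces $\ell^p$, $1\le p<\infty$, satisfy (P1) but not (P2).

A separable AM-space can also fail (P2). Let $V_m$ be the space of convergent sequences with norm $\max(\|v\|_\infty/m,|\lim v|)$, and let $V$ be the $c_0$-sum of the $V_m$. The vectors $me_i\in V_m$, $i\ge1$, have norm $1$ and form an order bounded set, but each upper bound has norm at least $m$.

A set $A$ is *almost order bounded* if $\inf_{b\ge0}\operatorname{ex}(A,b)=0$.

**LEMMA 1.** (i) Suppose there is $C$ such that each countable order bounded $A\subseteq U$ admits $b\in V_+$ with $\|b\|\le C$ and $\operatorname{ex}(A,b)\le\frac12$. Then (P2) holds.

(ii) Under (P2), every separable almost order bounded set is order bounded.

Both statements hold for (P3) when the words "countable" and "separable" are deleted.

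**PROOF.** (i) Starting with $A_0=A$, choose $b_n$ for $A_n$ and put $A_{n+1}=\{2(a-b_n)^+:a\in A_n\}$. For $a\in A$ we obtain
$$\Big\|\Big(a-\sum_{i=0}^n2^{-i}b_i\Big)^+\Big\|\le2^{-n-1}.$$
Thus $\sum2^{-i}b_i$ is an upper bound of norm at most $2C$.

(ii) Since order intervals are closed, under (P2) we may assume that $A$ is countable. Choose $0\le b_1\le b_2\le\cdots$ with $\operatorname{ex}(A,b_n)\le2^{-n}$. The vectors $|a|\wedge b_{n+1}-|a|\wedge b_n$, $a\in A$, lie in $[0,b_{n+1}]$ and have norm at most $2^{-n}$. They have an upper bound $c_n$ with $\|c_n\|\le C2^{-n}$. Summing gives $|a|\le b_1+\sum c_n$.

The same arguments apply to (P3). ∎

The next lemma is a form of Nakano's characterization of $C_0(\Sigma)$; see Wickstead [11] for its isomorphic version. We include a proof and claim no novelty for it.

**LEMMA 2.** If $V$ satisfies (P3) and has a quasi-interior point, it is lattice isomorphic to $C_0(\Sigma)$ for a locally compact, $\sigma$-compact Hausdorff space $\Sigma$.

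**PROOF.** Let $u$ be a quasi-interior point of norm $1$, with ideal $C(\Omega)$. Put
$$a(\omega)=\inf\{\|v\|:v\in C(\Omega),\ |v(\omega)|\ge1\}\le1.$$
If $\sup a|v|<1$, each $\omega$ admits $w\in U\cap C(\Omega)$ with $w(\omega)>|v(\omega)|$. A finite supremum of these dominates $|v|$, so $\|v\|\le C$. Hence
$$\sup a|v|\le\|v\|\le C\sup a|v|\qquad(v\in C(\Omega)).$$

For $n\ge0$ let $c_n\le u$ be an upper bound of $\{v\in[0,u]:\|v\|\le2^{-n}\}$ with $\|c_n\|\le C2^{-n}$. Then $c_n=1$ where $a<2^{-n}$, and $c_n\le\frac12$ where $a\ge2C2^{-n}$. The continuous function $\tilde a=\sum2^{-n}(1-c_n)$ therefore satisfies $a/(8C)\le\tilde a\le2a$.

Put $\Sigma=\{\tilde a>0\}$. The map $v\mapsto\tilde av|_\Sigma$ is an isomorphic lattice embedding of $(C(\Omega),\|\cdot\|)$ into $C_0(\Sigma)$. Its range contains all compactly supported continuous functions, so it extends to the required isomorphism. ∎

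Truncating the difference quotients of a mapping does not in general produce the difference quotients of another mapping. We therefore need a linear substitute for $\tau_u$.

**LEMMA 3.** Let $V_0$ be a separable closed sublattice of $V$ and let $0\le u\in V_0$. For each integer $k\ge1$ there is a linear operator $Q_k:V_0\to V_0$ such that

(a) $|Q_kv|\le k\|v\|u$ for all $v\in V_0$;

(b) $|Q_kv|\le u$ and $\|v-Q_kv\|\le2\kappa_u(1/k)$ whenever $|v|\le u$;

(c) $\|Q_k\|\le1+k\kappa_u(1/k)$.

**PROOF.** We may assume $u\ne0$. Identify the ideal of $V_0$ generated by $u$ with $C(\Omega)$, and consider the closed set
$$\Omega_k=\{\omega:|v(\omega)|\le k\|v\|\text{ for all }v\in C(\Omega)\}.$$
We first show that, for $w\in C(\Omega)$,
$$|w|\le u,\quad w|_{\Omega_k}=0\quad\Longrightarrow\quad\|w\|\le\kappa_u(1/k).\tag{3.1}$$
Each $\omega\notin\Omega_k$ admits $v\ge0$ with $\|v\|=1/k$ and $v(\omega)>1$. Given $\eta>0$, finitely many of the resulting sets $\{v_i>1\}$ cover $\{|w|\ge\eta\}$. Then $|w|\le\eta u+\bigvee_i(v_i\wedge u)$, which proves (3.1). If $\Omega_k$ is empty, it follows that $Q_k=0$ has the stated properties.

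Suppose $\Omega_k\ne\emptyset$. For $0\le v\in V_0$, the functions $v\wedge nu$ are bounded by $k\|v\|$ on $\Omega_k$. Their restrictions to $\Omega_k$ are thus independent of $n>k\|v\|$; call this restriction $Rv$. The inequalities
$$(v+w)\wedge nu\le v\wedge nu+w\wedge nu\le(v+w)\wedge2nu$$
show that $R$ is additive on the positive cone. It also preserves finite infima. Hence it extends to a lattice homomorphism $R:V_0\to C(\Omega_k)$ of norm at most $k$, which is ordinary restriction on $C(\Omega)$.

By Tietze's theorem $R$ is onto. So $C(\Omega_k)$ is separable and $\Omega_k$ is metrizable. Embed $\Omega_k$ in the Hilbert cube and extend the embedding to a continuous map on $\Omega$. By Dugundji's theorem [12], continuous functions on a closed subset of a metric space can be extended by a positive linear operator that preserves constants. Applying it in the cube and composing, we obtain a positive linear extension operator $E:C(\Omega_k)\to C(\Omega)$ with $E1=u$.

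Set $Q_k=ER$. Then (a) and the first part of (b) hold. Since $RQ_k=R$, the second part of (b) follows from (3.1). Finally, $w=(|Q_kv|-|v|)^+$ satisfies $w\le k\|v\|u$ and $Rw=0$. By (3.1), $\|w\|\le k\|v\|\kappa_u(1/k)$, which gives (c). ∎

These operators are combined by a logarithmic cutoff.

**LEMMA 4.** Let $f$ be $L$-Lipschitz on $B_{2\rho_1}$, with $L\ge1$, $f(0)=0$, and values in a closed sublattice $V_0$. Let $Q_k:V_0\to V_0$ be linear operators satisfying (a), and suppose
$$0<\rho_{k+1}\le\rho_k e^{-k(2k+1)L}\qquad(k\ge1).\tag{3.2}$$
There is a continuous $g:B_{\rho_1}\to V_0$ with the following property. For $n\ge1$ and $\|y\|\le1$, the sets $D_{\rho_n}g(y)$ and $D_{\rho_n}(f-g)(y)$ lie in the closed convex hulls of the vectors $Q_jd+z$ and $d-Q_jd-z$, respectively, where
$$k\ge n,\qquad j\in\{k,k+1\},\qquad d\in D_{2\rho_k}f(y),\qquad|z|\le u/k.\tag{3.3}$$

**PROOF.** On the shell $S_k=\{x:\rho_{k+1}\le\|x\|\le\rho_k\}$ put
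$$\lambda(x)=\frac{\log(\rho_k/\|x\|)}{\log(\rho_k/\rho_{k+1})},\qquad Q(x)=(1-\lambda(x))Q_k+\lambda(x)Q_{k+1},\qquad g(x)=Q(x)f(x).$$
The definitions of $g$ agree on adjacent shells. With $g(0)=0$ it is continuous, because $|g(x)|\le(k+1)L\rho_ku$ on $S_k$.

If $x,x'\in S_k$ and $\|x\|\le\|x'\|$, then
$$g(x')-g(x)=Q(x')[f(x')-f(x)]+(\lambda(x')-\lambda(x))(Q_{k+1}-Q_k)f(x).$$
By (a) and (3.2), the modulus of the last term is at most
$$\frac{\|x'-x\|}{k(2k+1)L\|x\|}\,(2k+1)L\|x\|\,u=\frac{\|x'-x\|}{k}\,u.$$
This proves the assertion for quotients with both endpoints in one shell.

A segment in $B_{\rho_n}\setminus\{0\}$ divides into finitely many segments lying in shells $S_k$ with $k\ge n$, since the norm is convex along it. Its difference quotient is a convex combination of theirs. For a segment containing $0$, divide it there and pass to the limit. ∎

## 4. FINITE-DIMENSIONAL DOMAINS.

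In this section continuity near $0$ is automatic, by Proposition 2(i).

**THEOREM 1.** If $V$ has order continuous norm or is a dual Banach lattice, then $(\mathbb R,V)$ has the splitting property.

**PROOF.** Let $f$ be interval-Lipschitz. Take $u$ and $\gamma$ from Proposition 2(i), and a small $\rho_1$ such that $f$ is Lipschitz on $[-\rho_1,\rho_1]$. Let $f_n$ be the piecewise affine interpolant of $f$ at the points $j\rho_1/n$, $|j|\le n$. Define $g_n$ by $g_n(0)=0$ and by applying $\tau_u$ to each slope of $f_n$. For $|t|,|t'|<\rho\le\rho_1$ and large $n$,
$$|g_n(t)-g_n(t')|\le|t-t'|u,\qquad\|(f_n-g_n)(t)-(f_n-g_n)(t')\|\le\gamma(\rho)|t-t'|.$$
Order intervals are weakly compact in the first case and weak\* compact in the second. A subnet of $(g_n)$ therefore converges pointwise in that topology to some $g$. Both inequalities pass to the limit, so $g$ is exact and $f-g$ is strictly differentiable. ∎

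By the *mixed difference* of a mapping $\Phi$ at $a$ with sides $y,z$ we mean
$$\Phi(a)-\Phi(a+y)-\Phi(a+z)+\Phi(a+y+z).$$
It can be estimated by two increments in either direction. Our counterexamples estimate $g$ in one direction and $h$ in the other. The first places sawtooth functions on the fibres of a Cantor-type set. Kania and Kąkol [13] use a related scalar construction to study Lipschitz-free spaces.

**THEOREM 2.** Let $2\le\dim X<\infty$. The following are equivalent:

(i) $(X,V)$ has the splitting property;

(ii) every interval-Lipschitz mapping $f:X\to V$ is, near $0$, the sum of an exact mapping and a compactly Lipschitzian mapping;

(iii) $V$ satisfies (P1).

If the norm of $V$ is order continuous, these conditions hold if and only if its order intervals are compact.

**PROOF.** Clearly (i) implies (ii). The last assertion follows from Example 1.

*(iii) implies (i).* Let $f$ be interval-Lipschitz, with $u$ and $\gamma$ as in Proposition 2(i). Choose radii satisfying (3.2), with $f$ $L$-Lipschitz on $B_{2\rho_1}$ and $\gamma(2\rho_k)\le1/(k(k+1))$. Apply Lemmas 3 and 4 to the separable closed sublattice generated by $u$ and $f(B_{2\rho_1})$.

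For vectors as in (3.3), write $d=a+w$ with $a=\tau_ud$. Then $\|w\|\le1/(k(k+1))$, so $|Q_jw|\le u/k$ by (a). By (b),
$$|Q_jd+z|\le3u,\qquad\|d-Q_jd-z\|\le2\kappa_u(1/k)+(1+2\|u\|)/k.$$
Thus $g$ is exact and $f-g$ is strictly differentiable with derivative zero.

*(ii) implies (iii).* Suppose there are $u\in V_+$ and $c>0$ with $\kappa_u(\delta)>c$ for all $\delta>0$.

*Step 1: disjoint vectors.* For each $k\ge1$ there are pairwise disjoint $v_1,\dots,v_n\in[0,u]$, depending on $k$, such that
$$\|v_j\|\le k^{-2},\qquad\Big\|\sum_jv_j\Big\|>c.\tag{4.1}$$
To see this, choose $w_j\in[0,u]$ with $\|w_j\|\le k^{-2}$, and a positive functional $\mu$ of norm $1$ with $\mu(\bigvee w_j)>c$. On the ideal $C(\Omega)$ generated by $u$, the functional $\mu$ is a Radon measure. Partition $\Omega$ into Borel sets according to which $w_j$ is largest. Regularity gives disjoint compact sets $K_j$ with $\sum\int_{K_j}w_j\,d\mu>c$. Now multiply the $w_j$ by disjointly supported Urysohn functions equal to $1$ on the $K_j$.

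*Step 2: the mapping.* Keep $k$ fixed. Let $\beta_j(t)=\operatorname{dist}(t,2\cdot4^{-j}\mathbb Z)$ on $[0,1]$ and $\beta_j=0$ elsewhere. For $\varepsilon\in\{0,1\}^n$ put
$$s_\varepsilon=k^{-1}\sum_{j=1}^n\varepsilon_j4^{-j}\in[0,\tfrac13).$$
Define $\alpha_j(s_\varepsilon)=\varepsilon_j$ and $\alpha_j(1)=0$. Interpolate affinely between consecutive points, and set $\alpha_j=0$ outside $[0,1]$.

If $\varepsilon$ and $\varepsilon'$ first differ at the index $i$, then
$$|s_\varepsilon-s_{\varepsilon'}|\ge\frac{2}{3k}4^{-i},\qquad\sum_j4^{-j}|\varepsilon_j-\varepsilon_j'|\le\frac43\,4^{-i}.$$
The last interpolation interval has length at least $\frac23$. It follows that
$$\sum_j4^{-j}|\alpha_j(s)-\alpha_j(s')|\le2k|s-s'|\qquad(s,s'\in\mathbb R).$$
Put $F_k(s,t)=\sum_j\alpha_j(s)\beta_j(t)v_j$. Since $0\le\alpha_j\le1$, $0\le\beta_j\le4^{-j}$ and $\sum v_j\le u$,
$$|F_k(s,t)-F_k(s,t')|\le|t-t'|u,\qquad\|F_k(s,t)-F_k(s',t)\|\le\frac2k|s-s'|.\tag{4.2}$$

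Let $s,t$ be the first two coordinates in a basis $e_1,e_2,\dots$ of $X$. Define $f$, independently of the other coordinates, by
$$f(s,t)=\sum_{k\ge1}2^{-k}F_k(2^ks,\,2^kt-1).$$
The $k$th term vanishes unless $2^{-k}<t<2^{1-k}$, and these intervals are disjoint. By (4.2), $D_\rho f(e_2)\subseteq[-u,u]$, while $D_\rho f(e_1)$ shrinks to $0$ in norm as $\rho\downarrow0$. By (2.1) and Proposition 1, $f$ is interval-Lipschitz.

*Step 3: no decomposition exists.* Suppose $f=g+h$ near $0$, where $h$ is compactly Lipschitzian and $D_\rho g(e_1)\subseteq[-b,b]$ for some $\rho>0$ and $b\in V_+$. After decreasing $\rho$, there are $p_1,\dots,p_q\in V$ such that each element of $D_\rho h(e_2)$ is within $c/4$ of some $p_i$.

Set the other coordinates equal to zero. For large $k$ put $G(s,t)=2^kg(2^{-k}s,2^{-k}(t+1))$, and define $H$ from $h$ in the same way. Then $F_k=G+H$ on $[0,1]^2$. The difference quotients of $G$ and $H$ on this square are difference quotients of $g$ and $h$ in $B_\rho$.

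Let $\mathbb E$ denote the average over $(\varepsilon,l)\in\{0,1\}^n\times\{1,\dots,4^n\}$, and write
$$\dot\Phi(\varepsilon,l)=4^n\big[\Phi(s_\varepsilon,l4^{-n})-\Phi(s_\varepsilon,(l-1)4^{-n})\big].$$
Let $\sigma_j(l)=\pm1$ be the slope of $\beta_j$ on $[(l-1)4^{-n},l4^{-n}]$. The functions $\xi_j=(2\varepsilon_j-1)\sigma_j(l)$ are orthonormal, and $\dot F_k=\sum_i\varepsilon_i\sigma_i(l)v_i$. Hence
$$\tfrac12v_j=\mathbb E(\xi_j\dot G)+\mathbb E(\xi_j\dot H).\tag{4.3}$$

In the first term, telescope the sum over $l$ on each of the $4^j$ intervals where $\beta_j$ is affine. Then pair the vectors $\varepsilon$ that differ only at $j$. Each of the $2^{n-1}$ pairs contributes $4^j$ signed mixed differences of $G$, whose side in the $s$-direction has length $4^{-j}/k$. Therefore
$$|\mathbb E(\xi_j\dot G)|\le2^{-n}\cdot2^{n-1}\cdot4^j\cdot\frac{2\cdot4^{-j}}{k}\,b=\frac bk.$$

For the second term write $\dot H=\sum_{i=1}^q1_{A_i}p_i+Z$, where the sets $A_i$ partition the index set and $\|Z\|\le c/4$ everywhere. Put $c_{ij}=\mathbb E(\xi_j1_{A_i})$. Bessel's inequality gives $\sum_{i,j}c_{ij}^2\le1$. Thus the set $J$ of indices $j$ with $\max_i|c_{ij}|>k^{-1/2}$ has at most $k$ elements. For $j\notin J$, (4.3) yields
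$$\tfrac12v_j\le k^{-1}b+k^{-1/2}\sum_i|p_i|+\mathbb E|Z|.$$
The right side does not depend on $j$, and a sum of disjoint positive vectors is their supremum. Together with (4.1), this gives
$$c<\Big\|\sum_jv_j\Big\|\le\frac1k+\frac{2\|b\|}{k}+\frac2{\sqrt k}\sum_i\|p_i\|+\frac c2.$$
This is impossible for large $k$. ∎

**REMARK.** For order complete $V$, the generalized directional derivative of [5, Definition 2] is $g^o(0;y)=\inf_\rho\sup D_\rho g(y)$. If it belongs to $V$ for $y=\pm e_1$, then some $D_\rho g(e_1)$ is order bounded, which is all that Step 3 requires of $g$. So for $V=L^p[0,1]$, $1\le p<\infty$, no compactly Lipschitzian perturbation of the mapping $f$ above has a $V$-valued generalized directional derivative. In particular, the finiteness assertion of [5, Proposition 1] needs more than norm convergence of the remainder.

## 5. INFINITE-DIMENSIONAL DOMAINS.

In infinite dimensions the convergence in (2.3) need not be uniform in the direction, and a stronger condition on $V$ is required.

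**THEOREM 3.** Let $X$ be infinite-dimensional, and suppose that $X$ or $V$ is separable. Then $(X,V)$ has the splitting property if and only if $V$ satisfies (P2).

**PROOF.** *Sufficiency.* Let $f$ be interval-Lipschitz and continuous near $0$. By Proposition 2 it is $L$-Lipschitz on some $B_{2\rho_1}$, with $L\ge1$. There is $u\in V_+$ such that
$$\text{for all }y\in X\text{ and }\eta>0\text{ there are }p,\sigma>0\text{ with }\operatorname{ex}(D_\sigma f(y),pu)\le\eta.\tag{5.1}$$
Indeed, take $u=\sum2^{-i}w_i/(1+\|w_i\|)$. If $V$ is separable, let $(w_i)$ be dense in $V_+$. If $X$ is separable, let $w_i=u_{y_i}$ for a dense sequence $(y_i)$ and use (2.2).

In either case the closed sublattice $V_0$ generated by $u$ and $f(B_{2\rho_1})$ is separable. Apply Lemmas 3 and 4 with any radii satisfying (3.2). By (P2), $\kappa_u(1/k)\le C/k$, so $\|Q_k\|\le1+C$.

Fix $\|y\|\le1$ and $\eta>0$, choose $p,\sigma$ by (5.1), and consider the vectors in (3.3). If $2\rho_k\le\sigma$, write $d=a+w$ with $a=\tau_{pu}d$ and $\|w\|\le\eta$. Then
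$$|Q_ja+z|\le(p+1)u,\qquad\|Q_jw\|\le(1+C)\eta,\tag{5.2}$$
$$\|d-Q_jd-z\|\le(2pC+\|u\|)/k+(2+C)\eta.\tag{5.3}$$
For each of the finitely many other $k$, property (a) gives $|Q_jd+z|\le((k+1)L+1)u$. With (5.2), this shows that the separable set $D_{\rho_1}g(y)$ is almost order bounded. By Lemma 1 it is order bounded, so $g$ is exact.

By (5.3), $D_\rho(f-g)(y)$ shrinks to $0$ for each $y$. The continuous mapping $f-g$ is then Lipschitz near $0$ by Proposition 2, and hence strictly differentiable.

*Necessity.* Suppose (P2) fails. By Lemma 1, for each integer $m\ge1$ there are $w_m\in V_+$ and a countable set $A_m\subseteq U\cap[0,w_m]$ such that
$$\operatorname{ex}(A_m,b)>\tfrac12\qquad\text{whenever }b\in V_+,\ \|b\|\le m.\tag{5.4}$$
Choose $\delta_m\in(0,1]$ so that $u=\sum\delta_mw_m$ converges. By the Josefson–Nissenzweig theorem [14, Chapter XII], there is a weak\* null sequence $(x_k^*)$ of norm-one functionals on $X$. Choose $z_k$ with $x_k^*(z_k)=1$ and $\|z_k\|\le2$, and fix a unit vector $y_0$.

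To each triple $\alpha=(k,m,v)$ with $v\in A_m$, assign an open ball with center $a_\alpha$ and radius $R_\alpha$ inside $\{2^{-k-1}<\|x\|<2^{-k}\}$. Choose these countably many balls pairwise disjoint. Put $s_\alpha=\delta_mR_\alpha/6$ and
$$\varphi_\alpha(x)=\big(s_\alpha-|x_k^*(x-a_\alpha)|-\delta_m\|x-a_\alpha\|\big)^+,\qquad f(x)=\sum_{\alpha=(k,m,v)}\varphi_\alpha(x)v.$$
The function $\varphi_\alpha$ vanishes when $\|x-a_\alpha\|\ge R_\alpha/6$. Its difference quotients in the direction $y$ are bounded by $|x_k^*(y)|+\delta_m\|y\|$. At most two indices contribute to any increment of $f$, and $\delta_mv\le u$. Hence $f$ is $4$-Lipschitz and
$$\operatorname{ex}\big(D_{2^{-n}}f(y),\,2\|y\|u\big)\le2\sup_{k\ge n}|x_k^*(y)|\longrightarrow0.$$
So $f$ is interval-Lipschitz.

Suppose $f=g+h$ is a splitting. Then $g$ is continuous near $0$, and Proposition 2(iii) gives $\rho$, $C'$ and $b_k\in V_+$ with
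$$D_\rho g(z_k)\subseteq[-b_k,b_k],\qquad\|b_k\|\le C'.$$
Also $\eta_k=\sup\{\|d\|:d\in D_{2^{-k}}h(y_0)\}\to0$.

Fix $m\ge C'$ and let $k$ be large. For $\alpha=(k,m,v)$, take mixed differences at $a_\alpha$ with sides $s_\alpha z_k$ and $\frac12R_\alpha y_0$. Since $\|s_\alpha z_k\|\le R_\alpha/3$, all four vertices lie in the ball assigned to $\alpha$. The function $\varphi_\alpha$ vanishes at the three vertices other than $a_\alpha$. Thus the mixed difference of $f$ is $s_\alpha v$. That of $g$ has modulus at most $2s_\alpha b_k$, and that of $h$ has norm at most $R_\alpha\eta_k$. Dividing by $s_\alpha$ gives
$$\operatorname{ex}(A_m,2b_k)\le6\eta_k/\delta_m.$$
For $m\ge2C'$ and $k\to\infty$, this contradicts (5.4). ∎

**REMARK.** Under the hypotheses of Theorem 3, suppose $h$ is required to be strictly Fréchet differentiable. Then the splitting property holds if and only if every norm bounded sequence in $V$ is order bounded. In that case every Lipschitz mapping is already exact, because its sets $D_\rho f(y)$ are bounded and separable.

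For necessity, note first that (P2) holds by Theorem 3. Given a countable $A\subseteq U$, carry out the construction above with indices $(k,v)$, $v\in A$, and with $1/k$ in place of $\delta_m$. The resulting $f$ is Lipschitz, each $D_\rho f(y)$ shrinks to $0$, and $-A\subseteq D_{2^{-k}}f(z_k)$. In a Fréchet splitting the Lipschitz constant of $h$ on $B_{2^{-k}}$ tends to $0$, so $\operatorname{ex}(A,b_k)\to0$. By Lemma 1, $A$ is order bounded.

We finally allow the domain to vary without any separability assumption.

**THEOREM 4.** The pair $(X,V)$ has the splitting property for every Banach space $X$ if and only if $V$ is lattice isomorphic to $C_0(\Sigma)$ for a locally compact, $\sigma$-compact Hausdorff space $\Sigma$.

**PROOF.** The splitting property is invariant under lattice isomorphisms of the range. Let $V=C_0(\Sigma)$ with $\Sigma$ $\sigma$-compact, and choose a strictly positive $u\in V$. It is a quasi-interior point, so (5.1) holds for every interval-Lipschitz mapping. The contractions $Q_kv=(ku\wedge1)v$ satisfy (a). If $|v|\le u$, then $|Q_kv|\le u$ and $\|v-Q_kv\|\le1/k$. The sufficiency proof of Theorem 3 now applies with these operators, $V_0=V$, and the (P3) version of Lemma 1.

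Conversely, suppose $(X,V)$ has the splitting property for $X=\mathbb R\times\ell^1(U)$. Every shell $\{2^{-k-1}<\|x\|<2^{-k}\}$ contains a family of disjoint balls with the cardinality of the infinite set $U$. The necessity proof of Theorem 3 used countability of the $A_m$ only to find such balls. With the (P3) version of Lemma 1, it therefore shows that $V$ satisfies (P3).

By Lemma 2, it remains to find a quasi-interior point. Define
$$f(s,x)=\sup_{v\in U}\ \min(|x_v|,s^2)\,v.$$
The finite suprema converge in norm because $\sum|x_v|<\infty$. Using (P3) for the second inequality, we have
$$|f(s,x)-f(s,x')|\le\sum_v|x_v-x_v'|\,v,\qquad\|f(s,x)-f(s',x)\|\le C|s^2-s'^2|.$$
Thus $f$ is continuous and interval-Lipschitz. Let $f=g+h$ be a splitting, with $D_\rho g((1,0))\subseteq[-b,b]$.

Fix $v\in U$ and let $e_v$ be the corresponding unit vector of $\ell^1(U)$. For small $s>0$, take mixed differences at the origin with sides $(s,0)$ and $(0,s^2e_v)$. That of $f$ is $s^2v$. That of $g$ has modulus at most $2sb$, and that of $h$ has norm $o(s^2)$. Hence
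$$\|(v-2b/s)^+\|\to0\qquad(s\downarrow0).$$
This holds for every $v\in U$, so the ideal generated by $b$ is dense. ∎

**EXAMPLE 3.** Theorems 1–4 and Examples 1 and 2 give the following answers for classical spaces.

| Range space $V$ | Domains $X$ with the splitting property |
|---|---|
| $L^p[0,1]$, $1\le p<\infty$ | exactly those of dimension one |
| $\ell^p$, $1\le p<\infty$ | exactly those of finite dimension |
| $c_0(\Gamma)$, $\Gamma$ uncountable | all separable spaces, but not all Banach spaces |
| $c_0$, $C(K)$, $L^\infty[0,1]$ | all Banach spaces |

For the third row, note that $c_0(\Gamma)$ satisfies (P3) but has no quasi-interior point.

## 6. SUMMARY.

We have studied when each continuous interval-Lipschitz mapping from a Banach space into a Banach lattice is locally the sum of an exact mapping and a strictly differentiable one. For domains of finite dimension at least two, the necessary and sufficient condition is (P1). For infinite-dimensional domains it is (P2), provided one of the two spaces is separable. The decomposition holds on all domains precisely for the lattices isomorphic to $C_0(\Sigma)$ with $\Sigma$ $\sigma$-compact. In particular, for mappings from the plane into $L^p[0,1]$, $1\le p<\infty$, the interval-Lipschitz class is strictly larger than the sum of the exact and compactly Lipschitzian classes. We have not characterized the lattices that work in dimension one, or the individual pairs in which both spaces are nonseparable.
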